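\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem*{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}

\title{Two-way fixed effects instrumental variable regressions in unbalanced DID-IV designs:\\ a sharp threshold for the Wald-DID decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a balanced panel with a binary staggered instrument, the two-way fixed effects instrumental variable (TWFEIV) estimator is known to average two-group/two-period Wald-DID estimators with positive first stage weights. We determine how much imbalance this decomposition tolerates. It holds for every real-valued instrument, and for any number of groups and periods, whenever the relative size of any two groups changes by at most a factor of two over the sample. The constant two is best possible. Up to this threshold, stable effects make the TWFEIV estimand a convex combination of complier effects in staggered designs. At every larger level of imbalance there is a staggered design in which all effects are positive and constant over time and the estimand is negative.
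\end{abstract}

\section{Introduction}\label{sec1}
An instrumented difference-in-differences (DID-IV) design uses a policy that reaches different groups at different dates as an instrument $Z$ for a treatment $D$. With two groups and two periods, one divides the difference-in-differences (DID) of the outcome $Y$ by that of the treatment and obtains the Wald-DID estimator. With more groups and periods, the usual practice is to regress $Y$ on $D$ and on group and period effects, with $Z$ as the excluded instrument. This is the two-way fixed effects instrumental variable (TWFEIV) regression.

\citet[Theorem 1]{Miyaji2024} connects the two estimators. When the panel is balanced and the instrument is binary and staggered, the TWFEIV estimator is a weighted average of $2\times2$ Wald-DID estimators. Each weight is proportional to the DID of the treatment times a positive \emph{first stage weight} that depends only on the design. This positivity is what makes the estimand a convex combination of causal effects when effects are stable over time.

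Many data sets are not balanced. Cell sizes vary in repeated cross sections, cohorts lose members at different rates, and regressions are weighted by current population. The residualized instrument is then no longer the doubly demeaned instrument, and the algebra behind the decomposition breaks down. In this paper we ask how far the conclusion survives. We measure imbalance by
\begin{equation}\label{Gamma}
\Gamma=\max_{i,j,t,s}\ \frac{n_{it}/n_{jt}}{n_{is}/n_{js}},
\end{equation}
where $n_{it}$ is the size of group $i$ in period $t$. Balanced panels, with or without time-invariant weights, have $\Gamma=1$.

First, we prove that the decomposition holds with strictly positive first stage weights whenever $\Gamma\le2$. It is an exact identity, with no remainder. The instrument may be any real array, so it may be continuous or switch off. For a staggered instrument we recover the three types of comparison in \citet{Miyaji2024}, and at $\Gamma=1$ we recover his weights.

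Second, we prove that the constant $2$ cannot be increased. For every $\Gamma>2$ there is a staggered design with three cohorts and four periods in which every first stage DID and every Wald-DID estimator is positive, while the TWFEIV estimator is negative.

Finally, we show that the same threshold governs the causal interpretation of the estimand. Stable effects give a convex combination of complier effects in all staggered designs with a given $\Gamma$ if and only if $\Gamma\le2$. Imbalance is therefore a source of sign reversal in its own right, separate from dynamic effects.

Section \ref{sec2} states the decomposition theorem. Section \ref{sec3} describes the staggered DID-IV design, and Section \ref{sec4} interprets the estimand under it. Section \ref{sec5} gives extensions and Section \ref{sec6} concludes. The proofs are in the appendices.

\subsection{Related literature}
The closest work is \citet{Miyaji2024}, which extends the decomposition of \citet{GB2021} to instrumental variables. Both decompositions concern $\Gamma=1$. For unbalanced panels, Theorem 3 of \citet{Miyaji2024} writes the estimand as a sum of cell effects weighted by regression residuals, following \citet{dCDH2020}. That formula does not sign the weights under stable effects, and it is not a decomposition into $2\times2$ designs. The Web Appendix of \citet{dCDH2020} obtains nonnegative least squares weights under stable effects in staggered designs whose cell sizes grow at a common rate, which is again $\Gamma=1$. Estimators that avoid the TWFEIV regression are developed by \citet{Miyaji2026} and \citet{RP2026}.

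In balanced panels, the representation of a two-way fixed effects coefficient by two-unit/two-period comparisons is known and follows from a U-statistic identity \citep{Strezhnev2018,Ishimaru2026}. \citet{Ishimaru2026} allows general regressors, and also discusses his decomposition by time horizon in unbalanced panels. We claim no novelty at $\Gamma=1$. \citet{dCDH2023} observe that the weights on $2\times2$ comparisons are not unique, and our proof exploits this freedom. Unbalanced two-way models have also been studied through their bipartite graph \citep{JW2019,CXY2024}, where least squares combines comparisons along paths of any length. We show that $2\times2$ comparisons with positive weights suffice when $\Gamma\le2$. We know of no earlier guarantee of this kind, uniform over designs, for any $\Gamma>1$.

The proof borrows several classical tools: the contraction bound for kernels with bounded cross ratios \citep{Birkhoff1957,Hopf1963}, the variance bound of \citet{BD2000} with the reverse Cauchy--Schwarz inequality it implies, and the sign-preserving decomposition of a circulation into cycles \citep{Rockafellar1969}. The main term of our construction is suggested by the cycles of length six in Kirchhoff's formula for electrical currents.

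\section{Instrumented difference-in-differences decomposition}\label{sec2}

\subsection{Set up}
There are $G$ groups and $T$ periods. Each observation belongs to a cell $(i,t)$ and may carry a positive regression weight. Let $n_{it}$ be the share of total weight in the cell. Let $Y_{it}$ and $D_{it}$ be the weighted cell means of the outcome and the treatment. The instrument takes a single value $Z_{it}\in\mathbb R$ in each cell. We maintain the following assumption throughout.

\begin{Assumption}[No empty cell]\label{as1}
$n_{it}>0$ for all $i$ and $t$.
\end{Assumption}

This set up covers repeated cross sections and unbalanced panels with group or cohort effects. Taking each unit as a group, it also covers complete panels with unit effects and time-varying weights. It does not cover unit effects when some units are missing in some periods.

The index $\Gamma$ does not restrict differences in size between groups or between periods. It restricts only changes in relative size. For example, $\Gamma\le2$ if the share of each group in the period's sample stays within $17\%$ of a group-specific constant, since $(1.17/0.83)^2<2$.

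\subsection{Decomposing the TWFEIV estimator}
Let $\tilde Z$ be the residual from the $n$-weighted regression of $Z$ on group and period effects. For an array $R$, put $\hat C^{R,Z}=\sum_{i,t}n_{it}\tilde Z_{it}R_{it}$. Partialling out the fixed effects gives
\[
\hat\beta_{IV}=\hat C^{Y,Z}/\hat C^{D,Z},
\]
where we assume that the denominator is not zero. For $c=(i,j;t,s)$ define
\[
\Delta_cR=(R_{it}-R_{is})-(R_{jt}-R_{js}),\qquad
\C=\{c=(i,j;t,s):\ s<t,\ \Delta_cZ>0\}.
\]
Every $2\times2$ subtable on which the DID of the instrument is nonzero appears in $\C$ exactly once. Its Wald-DID estimator is $\hat\beta^{2\times2}_c=\Delta_cY/\Delta_cD$.

\begin{Theorem}[Decomposition under imbalance]\label{thm1}\leavevmode
\begin{enumerate}
\item[(a)] Suppose $\Gamma\le2$, and let $Z$ be any real array. There are first stage weights $w_c>0$, $c\in\C$, depending only on $n$ and $Z$, such that
\begin{equation}\label{main}
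\hat C^{R,Z}=\sum_{c\in\C}w_c\,\Delta_cR\qquad\text{for every array }R.
\end{equation}
Consequently,
\begin{equation}\label{mainIV}
\hat\beta_{IV}=\sum_{c\in\C}w_{IV,c}\,\hat\beta^{2\times2}_c,\qquad
w_{IV,c}=\frac{w_c\,\Delta_cD}{\hat C^{D,Z}},\qquad \sum_{c\in\C}w_{IV,c}=1.
\end{equation}
If $\Gamma=1$, one can take $w_c=n_{it}n_{js}\Delta_cZ$.
\item[(b)] Let $\Gamma_0>2$. There is a design with three groups, four periods, a binary staggered instrument and $\Gamma=\Gamma_0$ for which no nonnegative weights satisfy \eqref{main}. In this design there are data with $\Delta_cD>0$ and $\hat\beta^{2\times2}_c>0$ for all $c\in\C$, but $\hat\beta_{IV}<0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The proof is in Appendix \ref{ApeA}.
\end{proof}

If $\Delta_cD=0$, the corresponding term in \eqref{mainIV} is read as $w_c\Delta_cY/\hat C^{D,Z}$. Part (a) implies that $\hat\beta_{IV}$ lies between the smallest and the largest Wald-DID estimator whenever all first stage DIDs are positive. The proof constructs the weights.

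Identity \eqref{main} says more than that the cell weights $n_{it}\tilde Z_{it}$ have the expected signs. Suppose that two of four groups are exposed in the last two of four periods. The array with rows $(-1,0,1,0)$, $(0,-1,0,1)$, $(0,1,-1,0)$ and $(1,0,0,-1)$ eliminates both sets of fixed effects, and its nonzero entries have the signs of the balanced case. Yet it is not a nonnegative combination of comparisons in $\C$, because its support contains no $2\times2$ subtable.

We now specialize to staggered instruments.

\begin{Assumption}[Staggered instrument]\label{as2}
$Z_{it}=\mathbf 1\{t\ge\tau_i\}$, where $\tau_i\in\{1,\dots,T,\infty\}$.
\end{Assumption}

Under Assumption \ref{as2}, $(i,j;t,s)\in\C$ exactly when group $i$ becomes exposed between $s$ and $t$ and group $j$ does not change status. For an ordered pair $(i,j)$ with $2\le\tau_i\le T$ and $\tau_j\ne\tau_i$, the periods $s$ and $t$ then range over the following windows.
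\begin{center}
\begin{tabular}{llll}
\hline
Design & Control group & Earlier window & Later window\\
\hline
Unexposed/Exposed & $\tau_j=\infty$ & $s<\tau_i$ & $t\ge\tau_i$\\
Exposed/Not Yet Exposed & $\tau_i<\tau_j\le T$ & $s<\tau_i$ & $\tau_i\le t<\tau_j$\\
Exposed/Exposed Shift & $\tau_j<\tau_i$ & $\tau_j\le s<\tau_i$ & $t\ge\tau_i$\\
\hline
\end{tabular}
\end{center}

\begin{Corollary}\label{cor1}
Suppose Assumption \ref{as2} holds and $\Gamma\le2$. Each such pair $(i,j)$ has a weight $w_{ij}>0$ and positive averaging weights on each of its two windows, all depending only on $n$ and $Z$, such that
\[
\hat\beta_{IV}=\sum_{(i,j)}\frac{w_{ij}\hat D^{2\times2}_{ij}}{\hat C^{D,Z}}\cdot\frac{\hat Y^{2\times2}_{ij}}{\hat D^{2\times2}_{ij}},
\qquad \hat C^{D,Z}=\sum_{(i,j)}w_{ij}\hat D^{2\times2}_{ij}.
\]
Here $\hat R^{2\times2}_{ij}$ is the weighted mean of $R_{it}-R_{jt}$ over the later window minus its weighted mean over the earlier window.
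\end{Corollary}
\begin{proof}
The proof is in Appendix \ref{ApeB}.
\end{proof}

When the groups are the cohorts of a balanced panel, the weights in Theorem \ref{thm1}(a) are constant within each design. The window means are then simple means, and Corollary \ref{cor1} is Theorem 1 of \citet{Miyaji2024}.

A small example, with $\Gamma=9$, shows what can go wrong. Let group 1 be exposed from period 2, and groups 2 and 3 from period 3. With groups in rows,
\[
n=\frac1{17}\begin{pmatrix}3&1&1\\1&3&3\\3&1&1\end{pmatrix}
\qquad\text{gives}\qquad
\tilde Z=\frac1{95}\begin{pmatrix}-12&56&-20\\15&-12&7\\7&-20&-1\end{pmatrix}.
\]
Take $D=Z$ and $Y_{it}=\theta_iZ_{it}$. Every Wald-DID estimator equals one of the $\theta_i$, whereas $\hat\beta_{IV}=(36\theta_1+21\theta_2-\theta_3)/56$. Part (b) shows that a negative weight of this kind can occur as soon as $\Gamma>2$.

\section{Staggered instrumented difference-in-differences}\label{sec3}
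We use the design of \citet{Miyaji2024,Miyaji2026}, stated cell by cell. The treatment is binary, and $E[\,\cdot\mid i,t]$ is the population mean in cell $(i,t)$. For a member of that cell, $D$ is the realized treatment and $D^\infty$ is the treatment had the group never been exposed.

\begin{Assumption}[Staggered DID-IV design]\label{as3}\leavevmode
\begin{enumerate}
\item[(i)] No carryover and exclusion: $Y=Y(D)$, where $Y(0)$ and $Y(1)$ are integrable and depend neither on the instrument nor on treatments in other periods.
\item[(ii)] No anticipation: $D=D^\infty$ if $t<\tau_i$.
\item[(iii)] Monotonicity and relevance: if $t\ge\tau_i$, then $D\ge D^\infty$, and $D>D^\infty$ with positive probability.
\item[(iv)] Parallel trends: each of $E[D^\infty\mid i,t]$ and $E[Y(D^\infty)\mid i,t]$ is the sum of a group effect and a period effect.
\end{enumerate}
\end{Assumption}

\begin{Def}
For $t\ge\tau_i$, the first stage effect, the local average treatment effect on the treated, and the reduced form effect are
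\begin{gather*}
CAET_{it}=E[D-D^\infty\mid i,t],\qquad CLATT_{it}=E[Y(1)-Y(0)\mid i,t,\ D>D^\infty],\\
CAIET_{it}=CAET_{it}\cdot CLATT_{it}.
\end{gather*}
\end{Def}

\begin{Assumption}[Stable effects]\label{as4}
For $t\ge\tau_i$, $CAET_{it}=CAET_i$ and $CLATT_{it}=CLATT_i$ do not depend on $t$.
\end{Assumption}

\section{Causal interpretation of the TWFEIV estimand}\label{sec4}
In this section $n$, $\Gamma$ and $w_c$ refer to population cell shares. The estimand is $\beta_{IV}=C^{Y,Z}/C^{D,Z}$, computed from population shares and means, with $C^{D,Z}\ne0$. By continuity, it is the probability limit of $\hat\beta_{IV}$ whenever the sample shares and means are consistent. Let $\C_S\subset\C$ be the set of Exposed/Exposed Shift comparisons.

\begin{Theorem}\label{thm2}
Suppose Assumptions \ref{as1}--\ref{as3} hold.
\begin{enumerate}
\item[(a)] If $\Gamma\le2$, then, writing $c=(i,j;t,s)$,
\[
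\beta_{IV}=\sum_{c\in\C}\frac{w_c\,CAET_{it}}{C^{D,Z}}\,CLATT_{it}
-\sum_{c\in\C_S}\frac{w_c}{C^{D,Z}}\,(CAIET_{jt}-CAIET_{js}).
\]
If Assumption \ref{as4} also holds, then
\[
\beta_{IV}=\sum_{i:\,2\le\tau_i\le T}\omega_i\,CLATT_i,\qquad \omega_i>0,\qquad \sum_i\omega_i=1.
\]
\item[(b)] For every $\Gamma_0>2$ there is a population with $\Gamma=\Gamma_0$ that satisfies Assumptions \ref{as1}--\ref{as4} and has $CLATT_i>0$ for all $i$, but $\beta_{IV}<0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The proof is in Appendix \ref{ApeB}.
\end{proof}

Part (a) carries Theorem 2 and Lemma 3 of \citet{Miyaji2024} from $\Gamma=1$ to $\Gamma\le2$. In this range, negative weights on causal effects can come only from changing effects in already exposed control groups. By part (b), this account of negative weights is incomplete for any larger $\Gamma$.

\section{Extensions}\label{sec5}

\subsubsection*{Several instruments and covariates}
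Consider two stage least squares with a vector of instruments $\mathbf Z_{it}$ and a vector of covariates $\mathbf X_{it}$, both constant within cells. Let $\hat\pi$ be the first stage coefficient on $\mathbf Z$. Let $\hat\gamma$ be the coefficient on $\mathbf X$ when $\hat\pi'\mathbf Z$ is regressed on $\mathbf X$ and the fixed effects. By the Frisch--Waugh--Lovell theorem, the coefficient on $D$ is the TWFEIV estimator with the single instrument $Z=\hat\pi'\mathbf Z-\hat\gamma'\mathbf X$. Theorem \ref{thm1}(a) allows any real $Z$, so it applies, with $\C$ defined by this adjusted instrument.

\subsubsection*{Least squares}
If the treatment is constant within cells, we may set $Z=D$. For $\Gamma\le2$, the two-way fixed effects coefficient is then a convex combination of the slopes $\Delta_cY/\Delta_cD$. In particular, the decomposition of \citet{GB2021} extends to $\Gamma\le2$. The example proving Theorem \ref{thm1}(b) has $D=Z$, so the constant is sharp here too.

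\subsubsection*{A two-way Chebyshev inequality}
Suppose $\Gamma\le2$ and $\Delta_cR\cdot\Delta_cZ\ge0$ on every $2\times2$ subtable. Then \eqref{main} gives $\sum_{i,t}n_{it}\tilde R_{it}\tilde Z_{it}\ge0$. This is an analogue of Chebyshev's sum inequality for two-way tables whose weights need not have product form, and $2$ is its best constant.

\section{Conclusion}\label{sec6}
The Wald-DID decomposition of the TWFEIV estimator holds for every instrument as long as no group more than doubles in size relative to another. No larger factor gives this guarantee, and the same is true of the causal interpretation under stable effects. The threshold is a statement about all designs with a given imbalance. A particular design with $\Gamma>2$, or with empty cells, may still admit nonnegative weights. Since \eqref{main} is a finite linear system in $w$, this can be checked by linear programming without using the outcome or the treatment.

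\appendix
\section{Proof of the theorem in section \ref{sec2}}\label{ApeA}
We write $\hat C^{R,Z}$ in terms of a kernel on $2\times2$ subtables. The symmetric part of the kernel has the required form. We spread the antisymmetric part over $3\times3$ subtables, on which it can be rewritten in terms of $2\times2$ comparisons. We then show that the symmetric part dominates the coefficients that result.

\subsection{Notation and elementary bounds}
The letters $i,j,k$ denote groups and $t,s,v$ denote periods. Indices may coincide. Put
\[
a_i=\sum_tn_{it},\qquad b_t=\sum_in_{it},\qquad x_{it}=\frac{n_{it}}{a_ib_t},\qquad \epsilon_{it}=x_{it}-1.
\]
The symbol $\E$ averages independently over the indices in its subscript, using $a$ for groups and $b$ for periods. Without a subscript it averages over all indices. Norms are the corresponding $L^2$ norms. We have $\E_ix_{it}=\E_tx_{it}=1$, and $x$ has the same cross ratios as $n$. Let
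\[
\sigma_i^2=\E_t\epsilon_{it}^2,\qquad \sigma_t^2=\E_i\epsilon_{it}^2,\qquad \sigma^2=\E_{it}\epsilon_{it}^2 .
\]
Let $\rho$ be the norm of the operator $(Bf)_i=\E_t[\epsilon_{it}f_t]$. Then $\rho\le\sigma$.

Set $\epsilon^{(1)}=\epsilon$, and define iterated kernels by
\begin{align*}
\epsilon^{(l+1)}_{ij}&=\E_t[\epsilon_{it}\epsilon^{(l)}_{jt}],\qquad \epsilon^{(l+1)}_{ts}=\E_i[\epsilon_{it}\epsilon^{(l)}_{is}] &&(l\text{ odd}),\\
\epsilon^{(l+1)}_{is}&=\E_t[\epsilon_{it}\epsilon^{(l)}_{ts}]=\E_j[\epsilon^{(l)}_{ij}\epsilon_{js}] &&(l\text{ even}).
\end{align*}
Each has mean zero in either index, and those of even order are symmetric. For $l\ge2$ and indices $p,q$ of the appropriate kinds,
\begin{equation}\label{iter}
|\epsilon^{(l)}_{pq}|\le\rho^{l-2}\sigma_p\sigma_q,\qquad \big(\E_q[(\epsilon^{(l)}_{pq})^2]\big)^{1/2}\le\rho^{l-1}\sigma_p .
\end{equation}
When $\rho<1$ we write
\[
e=\epsilon^{(2)},\quad \eta=\epsilon^{(3)},\quad u=\epsilon^{(4)}+\epsilon^{(6)}+\cdots,\quad \zeta=\epsilon^{(5)}+\epsilon^{(7)}+\cdots,\quad \kappa=\frac{\rho^2}{1-\rho^2}.
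\]
Thus $u$ and $\zeta$ satisfy the bounds \eqref{iter} for $e$ and $\eta$ respectively, multiplied by $\kappa$. For given $t,s$ and groups $p,q$ we abbreviate
\[
X_p=x_{pt},\qquad W_p=x_{ps},\qquad [pq]=X_pW_q-X_qW_p,\qquad P=X_iX_jW_iW_j.
\]

Call a positive function \emph{narrow} if its maximum is at most twice its minimum. If $f$ takes values in $[\ell,2\ell]$ and has mean $\mu$ under some probability, then
\begin{equation}\label{narrow}
\operatorname{Var}f\le(2\ell-\mu)(\mu-\ell)\le\min\Big\{\frac{\ell^2}4,\frac{\mu^2}8\Big\},\qquad
E(f-\mu)^+\le\frac{(2\ell-\mu)(\mu-\ell)}{\ell}\le(3-2\sqrt2)\mu .
\end{equation}
In each chain, the first inequality bounds a convex function of $f$ by its chord on $[\ell,2\ell]$, and the second is an elementary maximization.

\begin{Lemma}\label{L1}
Suppose $\Gamma\le2$. Let $\ell_t=\min_ix_{it}$ and $g=\sqrt{9/8}<1.061$.
\begin{enumerate}
\item[(i)] The number $1$ and all $x_{it}$ lie in $[\ell_t,2\ell_t]$. Moreover $\frac12\le\ell_t\le1$, $|\epsilon_{it}|\le\ell_t$ and $\sigma_t\le\ell_t/2$. Every row and column of $x$ has norm at most $g$.
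\item[(ii)] $\rho\le3-2\sqrt2<0.172$. Hence $g\rho\le0.182$, $\kappa\le0.031$ and $\kappa\le1.031\sigma^2$.
\item[(iii)] $\E_v[x_{iv}x_{jv}x_{kv}]\ge1/1.2$.
\item[(iv)] $\big|[pq]\big|\le\min\{X_pW_q,\ X_qW_p,\ X_pW_p,\ X_qW_q\}$.
\item[(v)] $2\ell_s|W_p-W_q|\le W_pW_q$ and $2\ell_s|X_p\epsilon_{ps}-X_q\epsilon_{qs}|\le\max\{X_p,X_q\}\,W_pW_q$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) The ratio of any two rows, or of any two columns, is narrow. Averaging $x_{it}x_{js}\le2x_{is}x_{jt}$ over $j$ or over $s$ shows that each row and each column is narrow. Each has mean one, so the claims follow from \eqref{narrow}.

(ii) Apply \eqref{narrow} to $x_{it}/x_{jt}$ under the probability $(b_tx_{jt})_t$. The probabilities $(b_tx_{it})_t$ and $(b_tx_{jt})_t$ are therefore within total variation distance $3-2\sqrt2$. So $B$ contracts the oscillation $\max f-\min f$ by that factor, and so does its adjoint $B^*$. If $\rho>0$, an eigenvector of $B^*B$ with eigenvalue $\rho^2$ is not constant, because $B1=0$. Hence $\rho^2\le(3-2\sqrt2)^2$.

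(iii) Let $f_1,f_2>0$ with $f_1/f_2$ narrow. Applying \eqref{narrow} to $f_1/f_2$, with the probability reweighted by $f_2^2$, gives $E[f_1f_2]\ge g^{-1}\|f_1\|\|f_2\|\ge g^{-1}Ef_1\,Ef_2$. Use this first under $(b_vx_{kv})_v$ and then under $b$:
\[
\E_v[x_{iv}x_{jv}x_{kv}]\ge g^{-1}\E_v[x_{iv}x_{kv}]\,\E_v[x_{jv}x_{kv}]\ge g^{-3}>1/1.2 .
\]

(iv) The numbers $X_pW_q$ and $X_qW_p$ are within a factor of two of each other, which gives the first two bounds. The same is true of $W_q/W_p$ and $X_q/X_p$. These are at most $2$, so they differ by at most $1$. This is the third bound, and the fourth is symmetric.

(v) The first bound holds because $1/W_p$ and $1/W_q$ lie in $[1/(2\ell_s),1/\ell_s]$. For the second, assume $\lambda=X_q/X_p\in[\frac12,1]$. We need $2\ell_s|\epsilon_{ps}-\lambda\epsilon_{qs}|\le W_pW_q$, and by convexity it suffices to check the endpoints. The case $\lambda=1$ is the first bound. At $\lambda=\frac12$ the left side is $\ell_s|2W_p-W_q-1|$. Since $2W_p\ge1$ and $W_q+1\ge2\ell_s\ge W_p$, this is at most $\ell_s\max\{W_p,W_q\}\le W_pW_q$.
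\end{proof}

\subsection{The residualized instrument}
\begin{Lemma}\label{L2}
Suppose $\rho<1$, and define
\[
K_{ij,ts}=1+\sum_{l\text{ odd}}\big(\epsilon^{(l)}_{is}+\epsilon^{(l)}_{jt}\big)-\sum_{l\ge2\text{ even}}\big(\epsilon^{(l)}_{ij}+\epsilon^{(l)}_{ts}\big).
\]
Then
\begin{equation}\label{margins}
\E_t[x_{it}K]=\E_j[x_{js}K]=x_{is},\qquad \E_i[x_{it}K]=\E_s[x_{js}K]=x_{jt},
\end{equation}
and $\tilde Z_{it}=\E_{js}[x_{js}K_{ij,ts}\,\Delta_{(i,j;t,s)}Z]$.
\end{Lemma}
\begin{proof}
By the definition of the iterated kernels,
\[
\E_t[x_{it}K]=1+\sum_{l\text{ odd}}\big(\epsilon^{(l)}_{is}+\epsilon^{(l+1)}_{ij}\big)-\sum_{l\ge2\text{ even}}\big(\epsilon^{(l)}_{ij}+\epsilon^{(l+1)}_{is}\big)=1+\epsilon_{is}.
\]
The other three identities are symmetric. By \eqref{margins}, the proposed residual equals
\[
Z_{it}-\E_s[x_{is}Z_{is}]-\E_j[x_{jt}Z_{jt}]+\E_{js}[x_{js}KZ_{js}].
\]
No term of $K$ contains both $i$ and $t$, so this differs from $Z_{it}$ by a group effect plus a period effect. Multiplying by $x_{it}$ and averaging over $t$ gives $-\E_{jt}[x_{it}x_{jt}Z_{jt}]+\E_{js}[x_{is}x_{js}Z_{js}]=0$. Averaging over $i$ instead gives zero in the same way. These are the normal equations.
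\end{proof}

Put $m_{ij,ts}=x_{it}x_{js}K_{ij,ts}$. From now on a prime denotes the interchange of $t$ and $s$. Since $m_{ij,ts}=m_{ji,st}$, interchanging $i$ and $j$ also turns $m$ into $m'$. Let
\[
S=\tfrac12(m+m'),\qquad A=\tfrac12(m-m').
\]
Writing $\Delta$ for $\Delta_{(i,j;t,s)}$, Lemma \ref{L2} and the symmetry of $S$ give
\begin{equation}\label{SA}
\hat C^{R,Z}=\E[m\,R_{it}\,\Delta Z]=\tfrac14\E[S\,\Delta R\,\Delta Z]+\E[A\,R_{it}\,\Delta Z].
\end{equation}

\subsection{Reduction to three groups and three periods}
For a $3\times3$ array $R$, with indices modulo $3$, put
\[
R^*_{pq}=R_{p+1,q+1}-R_{p+1,q+2}-R_{p+2,q+1}+R_{p+2,q+2}.
\]
These are its nine DIDs. The array $R^*$ has zero row and column sums, and the map $R\mapsto R^*$ is self-adjoint for $\langle R,Z\rangle=\sum_{p,q}R_{pq}Z_{pq}$.

\begin{Lemma}\label{L3}
For every $3\times3$ array $Z$ there are $\vartheta_{pq}\in[-1,1]$ such that $\langle R,Z^*\rangle=\sum_{p,q}\vartheta_{pq}R^*_{pq}Z^*_{pq}$ for all $R$.
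\end{Lemma}
\begin{proof}
A nonzero array with zero margins contains a cycle of nonzero cells with alternating signs, moving alternately along rows and columns. Subtracting such cycles one at a time gives $Z^*=\sum_l\lambda_l\chi_l$ with $\lambda_l>0$ and $\sum_l\lambda_l|\chi_l|=|Z^*|$ entrywise. Here each $\chi_l$ alternates between $1$ and $-1$ on a cycle of four or six cells and is zero elsewhere.

For each such $\chi$ we find $\hat\chi$ with $|\hat\chi|\le|\chi|$ and $\langle R,\chi\rangle=\langle R^*,\hat\chi\rangle$ for all $R$. Suppose first that the cycle has four cells and misses row $p$ and column $q$. Then $\langle R,\chi\rangle=\pm R^*_{pq}$. Since $R^*$ has zero margins, $R^*_{pq}$ is the sum of $R^*$ over those four cells, so $\hat\chi=\pm|\chi|$ works. If the cycle has six cells, then $\chi_{pq}$ is a function of $q-p$ or of $q+p$ that takes the values $1,0,-1$. Substitution gives $\chi^*=\pm3\chi$, so $\hat\chi=\pm\chi/3$ works.

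Thus $\langle R,Z^*\rangle=\langle R^*,\sum_l\lambda_l\hat\chi_l\rangle$, and the last array is bounded entrywise by $|Z^*|$.
\end{proof}

Call $\alpha_{ijk,tsv}$ \emph{alternating} if it changes sign whenever two groups, or two periods, are interchanged.

\begin{Lemma}\label{L4}
Suppose an alternating $\alpha$, depending only on $n$, satisfies $\E_{kv}\alpha=A$ and $\E_{kv}|\alpha|<S$ for all $i,j,t,s$. Then \eqref{main} holds for every $Z$, with positive weights that depend only on $n$ and $Z$.
\end{Lemma}
\begin{proof}
By alternation, $\E[\alpha R_{it}Z_{it}]=\E[\alpha R_{it}Z_{is}]=\E[\alpha R_{it}Z_{jt}]=0$. Therefore
\[
\E[A\,R_{it}\Delta Z]=\E[\alpha R_{it}Z_{js}]=\tfrac14\E[\alpha\,R_{it}\,\Delta_{(j,k;s,v)}Z]=\tfrac1{36}\E[\alpha\,\langle R,Z^*\rangle].
\]
In the last expression $R$ and $Z$ are restricted to rows $(i,j,k)$ and columns $(t,s,v)$, and we used the invariance of $\alpha$ under cyclic shifts. Apply Lemma \ref{L3}. In each of the nine resulting terms, shift the indices cyclically so that the omitted row and column are $k$ and $v$. This gives
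\[
\E[A\,R_{it}\Delta Z]=\tfrac14\E[\Theta\,\Delta R\,\Delta Z],\qquad |\Theta_{ij,ts}|\le\E_{kv}|\alpha|,
\]
where $\Theta$ does not depend on $R$. Let $\bar\Theta$ be the mean of $\Theta$ over the four orderings of a $2\times2$ subtable. By \eqref{SA}, identity \eqref{main} holds with
\begin{equation}\label{weights}
w_c=a_ia_jb_tb_s\,(S_{ij,ts}+\bar\Theta_{ij,ts})\,\Delta_cZ,
\end{equation}
which is positive for $c\in\C$.
\end{proof}

\subsection{Construction of the alternating array}
From here through the proof of part (a), assume $\Gamma\le2$. Define
\[
y=\frac{x_{iv}x_{ks}}{x_{is}x_{kv}},\qquad z=\frac{x_{jv}x_{kt}}{x_{jt}x_{kv}},\qquad h_{ijk,tsv}=P\,x_{kv}^2\,(y+z-yz).
\]
Both $y$ and $z$ lie in $[\frac12,2]$. Expanding,
\begin{equation}\label{h}
h=x_{it}x_{js}\big(x_{jt}\,x_{iv}x_{kv}x_{ks}+x_{is}\,x_{jv}x_{kv}x_{kt}-x_{iv}x_{jv}\,x_{kt}x_{ks}\big).
\end{equation}
Consider the subtable of $x$ with rows $(i,j,k)$ and columns $(t,s,v)$. Comparing the six terms shows that $h-h'$ is the product of its nine entries times the determinant of the matrix of their reciprocals. Hence $h-h'$ is alternating.

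Averaging \eqref{h} gives
\[
\E_{kv}h=x_{it}x_{js}\big\{x_{jt}(1+\eta_{is})+x_{is}(1+\eta_{jt})-(1+e_{ij})(1+e_{ts})\big\}.
\]
The expression in braces agrees with $K$ through third order in $\epsilon$. The remainder $r=m-\E_{kv}h$ is
\begin{equation}\label{r}
r_{ij,ts}=X_iW_j\big\{L_{ij}+(\zeta_{is}-\eta_{is}\epsilon_{jt})+(\zeta_{jt}-\eta_{jt}\epsilon_{is})\big\},
\qquad L_{pq}=e_{pq}e_{ts}-u_{pq}-u_{ts}.
\end{equation}

Let $d_{ij}(t,s)=r-r'$, which is antisymmetric in $(i,j)$ and in $(t,s)$. It has mean zero in each of its four indices. Indeed, $m-m'$ has this property by \eqref{margins}, and $\E_{kv}(h-h')$ has it by alternation. Put
\[
\delta(t,s)=d_{ij}(t,s)+d_{jk}(t,s)+d_{ki}(t,s),\qquad \nu_t=\frac{x_{it}x_{jt}x_{kt}}{\E_v[x_{iv}x_{jv}x_{kv}]},
\]
and define
\[
\alpha=\tfrac12\big\{h-h'+\nu_v\,\delta(t,s)+\nu_t\,\delta(s,v)+\nu_s\,\delta(v,t)\big\}.
\]
This array is alternating. The last three terms in braces average over $v$ to $\delta(t,s)$, and then over $k$ to $d_{ij}(t,s)$. Hence $\E_{kv}\alpha=A$. Since $2S=\E_{kv}(h+h')+r+r'$, the triangle inequality gives
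\begin{equation}\label{gap}
S-\E_{kv}|\alpha|\ \ge\ \E_{kv}\min\{h,h'\}-(N_1+N_2+N_3),
\end{equation}
where
\begin{gather*}
N_1=\max\{|r|,|r'|\},\qquad N_2=\tfrac12\E_k|d_{jk}(t,s)+d_{ki}(t,s)|,\\
N_3=\tfrac12\E_{kv}\big[\nu_t|\delta(v,s)|+\nu_s|\delta(v,t)|\big].
\end{gather*}
At $\Gamma=2$ the main term in \eqref{gap} can be arbitrarily small, so absolute bounds on $N_1,N_2,N_3$ would not suffice. We compare both sides with quadratic forms in $(\sigma_i,\sigma_j,\sigma)$.

\subsection{The main term}
\begin{Lemma}\label{L5}
$\E_{kv}\min\{h,h'\}\ge1.8\,P\,(\sigma_i^2+\sigma_j^2+2\sigma^2)$.
\end{Lemma}
\begin{proof}
\emph{Step 1.} Let $\phi(\mu)=\mu(2-\mu)$. On $[\frac12,2]$ define
\[
\psi(\mu)=\min\{\phi(\mu),\ 0.9,\ 0.9+\tfrac12\log\mu\}.
\]
On this interval each of the three functions is concave both in $\mu$ and in $\log\mu$, and hence so is $\psi$. We claim that $F(\mu)=\phi(\mu/\sqrt2)\ge\psi(\mu)$. For $\mu\ge\sqrt2$ we have $F(\mu)\ge\phi(\mu)$. For $1\le\mu\le\sqrt2$ we have $F(\mu)\ge F(1)>0.9$. For $\mu\le1$, the bound $dF/d\log\mu=\sqrt2\mu-\mu^2\le\frac12$ gives $F(\mu)\ge F(1)+\frac12\log\mu$.

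The ratio $yz/(y'z')=x_{it}x_{js}/(x_{is}x_{jt})$ does not depend on $k$ or $v$. The lemma is symmetric in $t$ and $s$, so we may assume that this ratio lies in $[1,2]$. Put $\mu=\sqrt{yz}$. Then $\mu'=\sqrt{y'z'}\in[\mu/\sqrt2,\mu]$. The arithmetic--geometric mean inequality and the concavity of $\phi$ give
\[
y+z-yz\ge\phi(\mu),\qquad y'+z'-y'z'\ge\phi(\mu')\ge\min\{\phi(\mu),F(\mu)\}.
\]
By concavity of $\psi$ in $\log\mu$,
\begin{equation}\label{step1}
\min\{h,h'\}\ge P\,x_{kv}^2\,\psi(\sqrt{yz})\ge\tfrac12P\,x_{kv}^2\,\{\psi(y)+\psi(z)\}.
\end{equation}

\emph{Step 2.} Write $\gamma_{pq}=\E_v[x_{pv}x_{qv}]=1+e_{pq}$. Fix $k$, and let $E^k$ be the mean under the probability $(b_vx_{kv}^2/\gamma_{kk})_v$. As a function of $v$, $y$ is proportional to $x_{iv}/x_{kv}$ and equals one at $v=s$. So $y=\lambda f$, where $\lambda=\max_vy\in[1,2]$ and $f$ takes values in $[\frac12,1]$. With $\bar f=E^kf$, the squared coefficient of variation of $f$ satisfies, by \eqref{narrow},
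\[
V_k=\frac{\gamma_{ii}\gamma_{kk}}{\gamma_{ik}^2}-1\le\frac{(1-\bar f)(\bar f-\frac12)}{\bar f^2}\le\min\Big\{\frac18,\ \frac{1-\bar f}2\Big\}.
\]
On $[\frac12,1]$ we have $\psi\ge0.55$, so $E^k\psi(f)\ge3.6V_k$. On $[1,2]$ concavity gives $\psi(\mu)\ge0.9(2-\mu)$, so $E^k\psi(2f)\ge1.8(1-\bar f)\ge3.6V_k$. Since $E^k\psi(\lambda f)$ is concave in $\lambda$, the same bound holds for all $\lambda\in[1,2]$. Thus
\[
\E_v[x_{kv}^2\psi(y)]\ge3.6\,\gamma_{kk}V_k .
\]

\emph{Step 3.} We have $\E_k\gamma_{kk}=1+\sigma^2$ and, by \eqref{iter}, $\E_k\gamma_{ik}^2\le1+\sigma^2\sigma_i^2$. The Cauchy--Schwarz inequality gives
\[
\E_k[\gamma_{kk}V_k]\ge\gamma_{ii}\frac{(\E_k\gamma_{kk})^2}{\E_k\gamma_{ik}^2}-\E_k\gamma_{kk}
\ge\frac{(1+\sigma^2)(\sigma_i^2+\sigma^2)}{1+\sigma^2\sigma_i^2}\ge\sigma_i^2+\sigma^2 .
\]
Hence $\E_{kv}[x_{kv}^2\psi(y)]\ge3.6(\sigma_i^2+\sigma^2)$. The same argument gives $\E_{kv}[x_{kv}^2\psi(z)]\ge3.6(\sigma_j^2+\sigma^2)$. Insert both in \eqref{step1}.
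\end{proof}

\subsection{The remainder}
Write $\Q(c_1,c_2,c_3)=c_1\,\sigma(\sigma_i+\sigma_j)+c_2\,\sigma^2+c_3\,\sigma_i\sigma_j$.

\begin{Lemma}\label{L6}
$N_1+N_2+N_3\le P\,\Q(2.2,\ 1.75,\ 0.8)$.
\end{Lemma}
\begin{proof}
We use $\rho\le\sigma$, the bounds \eqref{iter} and Lemma \ref{L1}(i)--(ii) throughout. For groups $p,q$ they give
\begin{equation}\label{basic}
\frac{|\eta_{ps}|}{\ell_s}\le\frac{\rho\sigma_p}2,\qquad \frac{|\zeta_{ps}|}{\ell_s}\le\frac{\kappa\rho\sigma_p}2,\qquad
\frac{|L_{pq}|}{\ell_t\ell_s}\le\Big(\frac14+4\kappa\Big)\sigma_p\sigma_q+\frac\kappa4\le0.374\,\sigma_p\sigma_q+0.258\,\sigma^2 .
\end{equation}
Collecting terms in \eqref{r}, and summing over the three cyclic shifts of $(i,j,k)$, we have
\begin{equation}\label{delta}
\begin{split}
\delta(t,s)=\sum_{\rm cyc}\Big\{[ij]L_{ij}&+X_i\zeta_{is}(W_j-W_k)-X_i\eta_{is}(W_j\epsilon_{jt}-W_k\epsilon_{kt})\\
&-W_i\zeta_{it}(X_j-X_k)+W_i\eta_{it}(X_j\epsilon_{js}-X_k\epsilon_{ks})\Big\}.
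\end{split}
\end{equation}

\emph{Bound on $N_1$.} We have $X_iW_j/P\le1/(\ell_t\ell_s)$ and
\[
\frac{|\zeta_{is}|+|\eta_{is}\epsilon_{jt}|}{\ell_t\ell_s}\le(\kappa+\tfrac12)\rho\sigma_i\le0.531\,\sigma\sigma_i .
\]
The last bracket in \eqref{r} is bounded in the same way, and the argument applies equally to $r'$. Thus
\begin{equation}\label{N1}
N_1/P\le\Q(0.531,\ 0.258,\ 0.374).
\end{equation}

\emph{Bound on $N_2$.} The sum $d_{jk}+d_{ki}$ consists of the terms of \eqref{delta} that contain $k$ after expansion. They are of three kinds, and we record the contribution of each kind to $N_2/P$.
\begin{enumerate}
\item The terms $[ki]L_{ki}$ and $[jk]L_{jk}$. By Lemma \ref{L1}(iv), each bracket is at most $P/(\ell_t\ell_s)$ in absolute value. By \eqref{basic} and $\E_k\sigma_k\le\sigma$, the contribution is at most $\Q(0.187,\,0.258,\,0)$.
\item Up to sign, the term $X_iW_k(\zeta_{is}-\eta_{is}\epsilon_{kt})$ and its three images under $i\leftrightarrow j$ and $t\leftrightarrow s$. We have $X_i/P\le2/(\ell_t\ell_s)$, $\E_kW_k=1$ and $\E_k[W_k|\epsilon_{kt}|]\le g\ell_t/2$. So the mean absolute value of this term is at most $P(2\kappa+g/2)\rho\sigma_i$. The contribution is at most $\Q(0.593,\,0,\,0)$.
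\item The term $X_k\zeta_{ks}(W_i-W_j)-X_k\eta_{ks}(W_i\epsilon_{it}-W_j\epsilon_{jt})$ and, up to sign, its image under $t\leftrightarrow s$. By Lemma \ref{L1}(v), in both orders of $t$ and $s$, and $X_k\le2\ell_t$,
\[
X_k|W_i-W_j|\le2P/\ell_s,\qquad X_k|W_i\epsilon_{it}-W_j\epsilon_{jt}|\le P/\ell_s .
\]
So this term is at most $P(\kappa+\frac12)\rho\sigma_k$ in absolute value. The contribution is at most $\Q(0,\,0.531,\,0)$.
\end{enumerate}
Adding the three,
\begin{equation}\label{N2}
N_2/P\le\Q(0.78,\ 0.789,\ 0).
\end{equation}

\emph{Bound on $N_3$.} Fix $s$. We first bound $J_k=\E_t|\delta(t,s)|/(W_iW_j)$. In this average each $X_p$ is a row of $x$, with mean one and norm at most $g$. Let $\Sigma=\sigma_i+\sigma_j+\sigma_k$, and let $(p,q,o)$ run over the cyclic shifts of $(i,j,k)$. The terms of \eqref{delta} contribute to $J_k$ as follows.
\begin{enumerate}
\item The terms $[pq]L_{pq}$. Each pair contains $i$ or $j$. By Lemma \ref{L1}(iv), $|[pq]|/(W_iW_j)$ is therefore at most a row of $x$ divided by $\ell_s$. As functions of $t$, $e_{ts}$ and $u_{ts}$ have norms at most $\rho\ell_s/2$ and $\kappa\rho\ell_s/2$. So each pair contributes at most $(\frac12g\rho+2\kappa)\sigma_p\sigma_q+\frac12g\rho\kappa$. The total is at most
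\[
0.153\,\{\sigma_i\sigma_j+\sigma_k(\sigma_i+\sigma_j)\}+0.282\,\sigma^2 .
\]
\item The terms $X_p\eta_{ps}(W_q\epsilon_{qt}-W_o\epsilon_{ot})$. We use \eqref{basic}, $\E_t[X_p|\epsilon_{qt}|]\le g\sigma_q$ and $W_k\le2\ell_s$. For $p=i,j,k$ the contributions are at most $\frac12g\rho$ times $\sigma_i(\sigma_j+2\sigma_k)$, $\sigma_j(\sigma_i+2\sigma_k)$ and $\sigma_k(\sigma_i+\sigma_j)$ respectively. The total is at most
\[
0.182\,\sigma_i\sigma_j+0.273\,\sigma_k(\sigma_i+\sigma_j).
\]
\item The terms $W_p\eta_{pt}(X_q\epsilon_{qs}-X_o\epsilon_{os})$. By Lemma \ref{L1}(v) and $W_k\le2\ell_s$,
\[
\frac{W_p|X_q\epsilon_{qs}-X_o\epsilon_{os}|}{W_iW_j}\le\max\{X_q,X_o\}\le\tfrac23(X_q+X_o).
\]
As a function of $t$, $\eta_{pt}$ has norm at most $\rho^2\sigma_p$. The total is at most $\frac43g\rho^2\Sigma\le0.243\,\sigma\Sigma$.
\item The terms containing $\zeta$. By Lemma \ref{L1}(v), $W_p|W_q-W_o|\le W_iW_j$. So $X_p\zeta_{ps}(W_q-W_o)$ contributes at most $\frac12\kappa\rho\sigma_p$. Also $W_p/(W_iW_j)\le4$ and $|X_q-X_o|\le1$. So $W_p\zeta_{pt}(X_q-X_o)$ contributes at most $4\kappa\rho^2\sigma_p$. The total is at most $0.037\,\sigma\Sigma$.
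\end{enumerate}
Therefore, for every $s$,
\[
J_k\le0.335\,\sigma_i\sigma_j+0.426\,\sigma_k(\sigma_i+\sigma_j)+0.28\,\sigma\Sigma+0.282\,\sigma^2 .
\]
Now fix $t$ as well. By Lemma \ref{L1}(iii), $\E_{kv}[\nu_t|\delta(v,s)|]\le1.2\,P\,\E_k[x_{kt}J_k]$. Moreover $\E_kx_{kt}=1$ and $\E_k[x_{kt}\sigma_k]\le g\sigma$. The other half of $N_3$ has the same bound, so
\begin{equation}\label{N3}
N_3/P\le1.2\,\Q(0.426g+0.28,\ 0.28g+0.282,\ 0.335)\le\Q(0.88,\ 0.70,\ 0.41).
\end{equation}
The right sides of \eqref{N1}, \eqref{N2} and \eqref{N3} add up to $\Q(2.191,\,1.747,\,0.784)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of part (a)]
If $\Gamma=1$, then $x\equiv1$, $S=1$ and $\alpha=0$. Lemma \ref{L4} applies, and \eqref{weights} becomes $w_c=n_{it}n_{js}\Delta_cZ$.

If $1<\Gamma\le2$, then $\sigma>0$. By \eqref{gap}, Lemmas \ref{L5} and \ref{L6}, and $2\sigma_i\sigma_j\le\sigma_i^2+\sigma_j^2$,
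\[
\frac{S-\E_{kv}|\alpha|}{P}\ge\sum_{p=i,j}\big(1.4\,\sigma_p^2-2.2\,\sigma\sigma_p+0.925\,\sigma^2\big)
\ge2\Big(0.925-\frac{1.21}{1.4}\Big)\sigma^2>0 .
\]
Lemma \ref{L4} now gives \eqref{main}. Taking $R=Y$ and $R=D$ gives \eqref{mainIV}.
\end{proof}

\begin{proof}[Proof of part (b)]
Let groups $1,2,3$ be first exposed in periods $2,3,4$. For small $\lambda>0$, let $n_{it}$ be proportional to $a_i^0b_t^0\xi_{it}$, where
\[
a^0=(\lambda,1,\lambda),\qquad b^0=(1,\lambda,\lambda^3,\lambda),\qquad
\xi_{it}=\begin{cases}1/\Gamma_0&\text{if }i\ne2\text{ and }t\ge2,\\ 1&\text{otherwise.}\end{cases}
\]
Then $\Gamma=\Gamma_0$. As $\lambda\to0$ we have $a_i/a_i^0\to1$, $b_t/b_t^0\to1$ and $x\to\xi$. The array $\xi$ equals one on group 2 and on period 1, and these carry all the mass in the limit. So $\sigma$, $\rho$ and every $\sigma_i$ and $\sigma_t$ tend to zero. Lemma \ref{L2} therefore applies for small $\lambda$, and \eqref{iter} gives $K_{ij,ts}\to\xi_{is}+\xi_{jt}-1$.

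We have $\Delta_{(3,j;4,s)}Z=Z_{js}-Z_{3s}$. This equals one for $(j,s)\in\{(1,2),(1,3),(2,3)\}$ and zero otherwise. Period 3 has mass $O(\lambda^3)$, so
\[
\tilde Z_{34}=n_{12}K_{31,42}+O(\lambda^3)=\frac{\lambda^2}{\Gamma_0}\Big(\frac2{\Gamma_0}-1+o(1)\Big).
\]
Fix $\lambda$ so small that $\tilde Z_{34}<0$. Take $D=Z$ and $Y_{it}=\theta_iZ_{it}$, with $\theta_3=1$ and $\theta_1=\theta_2>0$. For every $c=(i,j;t,s)\in\C$ we have $\Delta_cD=1$ and $\Delta_cY=\theta_i>0$. Also $\hat C^{D,Z}=\sum_{i,t}n_{it}\tilde Z_{it}^2>0$. As $\theta_1=\theta_2\to0$, however, $\hat C^{Y,Z}\to n_{34}\tilde Z_{34}<0$. For small $\theta_1=\theta_2$ we thus have $\hat\beta_{IV}<0$, and \eqref{main} fails at $R=Y$ for all nonnegative weights.
\end{proof}

\section{Proofs of the corollary and of the theorem in section \ref{sec4}}\label{ApeB}
\begin{proof}[Proof of Corollary \ref{cor1}]
For a given pair $(i,j)$, the comparisons in $\C$ are indexed by the product of the two windows. Let $w_{ij}$ be the sum of their weights. Take as averaging weights the two marginals of $w_c/w_{ij}$. Since $\Delta_cR=(R_{it}-R_{jt})-(R_{is}-R_{js})$, the sum of $w_c\Delta_cR$ over these comparisons is $w_{ij}\hat R^{2\times2}_{ij}$. Apply \eqref{main} to $Y$ and $D$.
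\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) Set $CAET_{it}=CAIET_{it}=0$ for $t<\tau_i$. Since $Y(D)-Y(D^\infty)=(D-D^\infty)(Y(1)-Y(0))$, Assumption \ref{as3}(i)--(iii) gives
\[
E[D\mid i,t]=E[D^\infty\mid i,t]+CAET_{it},\qquad E[Y\mid i,t]=E[Y(D^\infty)\mid i,t]+CAIET_{it}.
\]
By Assumption \ref{as3}(iv), the first term on each right side has zero DID. For $c\in\C$, the population DID of the outcome is therefore
\[
CAIET_{it}-\mathbf 1\{c\in\C_S\}(CAIET_{jt}-CAIET_{js}),
\]
and that of the treatment is the same expression with $CAET$ in place of $CAIET$. The first claim follows from \eqref{main}.

Under Assumption \ref{as4}, the differences in parentheses vanish. Let $w_i$ be the sum of $w_c$ over the comparisons whose first group is $i$. Then
\[
C^{D,Z}=\sum_iw_i\,CAET_i,\qquad C^{Y,Z}=\sum_iw_i\,CAET_i\,CLATT_i,
\]
so $\omega_i=w_iCAET_i/C^{D,Z}$. Since $C^{D,Z}\ne0$, the exposure dates are not all equal. If $2\le\tau_i\le T$, choose $j$ with $\tau_j\ne\tau_i$. Then $(i,j;\tau_i,\tau_i-1)\in\C$, so $w_i>0$ and $\omega_i>0$.

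(b) Use the cell shares and the numbers $\theta_i$ from the proof of Theorem \ref{thm1}(b). In group $i$ set $D^\infty=0$, $D=Z_{it}$, $Y(0)=0$ and $Y(1)=\theta_i$. Assumptions \ref{as1}--\ref{as4} hold with $CAET_i=1$ and $CLATT_i=\theta_i>0$, and $\beta_{IV}<0$.
\end{proof}

\end{document}
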